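# Sharp Recovery Guarantees for Sparse Low-Rank Matrices using Multi-Penalty Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian measurements are needed for global minimizers of the multi-penalty functional of Fornasier, Maly, and Naumova to recover a sparse low-rank matrix up to the noise level. Our error bound is an absolute constant times the noise level. It has no additive term, assumes nothing about the minimizer, and uses a number of measurements that stays bounded as the noise vanishes. In the strongly undersampled regime it holds for all sufficiently small regularization parameters. Lower bounds valid for every choice of parameters show that the measurement threshold, and the error below it, are optimal for this functional in the worst case.

## 1 Introduction

A matrix that is both sparse and of low rank has far fewer degrees of freedom than either property alone suggests. We consider the recovery of such a matrix $X\in\mathbb R^{n_1\times n_2}$, with $\operatorname{rank}X\le R\le\min\{n_1,n_2\}$, from

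$$y=\mathcal A(X)+\eta,\qquad \mathcal A(X)=m^{-1/2}\big(\langle A_i,X\rangle_F\big)_{i=1}^m. \tag{1}$$

The estimator is a global minimizer $X_{\alpha,\beta}$ of the functional behind the ATLAS algorithm [1]. This functional puts a Tikhonov penalty on the left factors and an $\ell_1$-penalty on the right factors.

**Related work** For $s$-sparse right singular vectors, [1, Theorem 3.3] bounds the error by $(2s^{1/6}+2)\|\eta\|_2/(1-\gamma)$, where $\gamma$ is the constant of a restricted isometry property (RIP). The order of this RIP diverges as $\eta\to0$, and the bound applies only to minimizers whose right factors are not too small. Moreover, as observed in [2, 3], such an RIP extends to all rank-one matrices, so it forces $m\ge n_2$.

The closest later results are [2], for the same functional, and [3], for an elastic-net variant. They replace the RIP by inequalities with an additive defect $\delta$. This allows $m\ll n_2$, but leaves a term $\sqrt\delta$ in the error even without noise.

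Estimators that count nonzero rows or columns get by with nearly as few measurements as there are degrees of freedom when the factors share a support [4, 5]. Sharp results for rank-restricted minimizers with a nuclear-norm penalty, which does not promote sparsity, appear in [6].

**Contribution** We remove the factor $s^{1/6}$, the condition on the minimizer, the divergence for small noise, and the additive term. For the model of [1], we prove that the error is at most $12\varepsilon$ whenever $\|\eta\|_2\le\varepsilon\le\|X\|_F$ and

$$m\gtrsim Rn_1+R^2s\,\min\Big\{\frac{\|X\|_F^2}{\varepsilon^2},\,R^2\kappa^2\mu\Big\}\log\frac{eRn_2}{s}. \tag{2}$$

Here $\kappa$ is the condition number and $\mu\le s$ is a coherence parameter. For each fixed $R\ge4$, the polynomial dependence on $s$, $\varepsilon$, $\kappa$ and $\mu$ is necessary.

The proof follows the cone argument known for the Lasso [7]. The new step is a cone inequality for the nonconvex factorized penalty, which needs no matching between estimated and true factors. All results concern global minimizers. We do not prove that ATLAS finds one.

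Section 2 introduces the functional, Section 3 states the results, and Section 4 contains the proofs.

## 2 The Functional

For $\alpha,\beta>0$, the functional of [1] is

$$J^R_{\alpha,\beta}(u^1,\dots,v^R)=\Big\|y-\mathcal A\Big(\sum_{r=1}^Ru^r(v^r)^T\Big)\Big\|_2^2+\alpha\sum_{r=1}^R\|u^r\|_2^2+\beta\sum_{r=1}^R\|v^r\|_1 .$$

We write $X_{\alpha,\beta}$ for the matrix formed from an arbitrary global minimizer.

A *decomposition* of $Z$ is a representation $Z=\sum_{r=1}^Ru^r(v^r)^T$ with $\|u^r\|_2=1$. The $v^r$ may vanish. For $\operatorname{rank}Z\le R$ and $q\ge0$, let

$$P_q(Z)=\min\Big\{(\|v^1\|_1+q)^{2/3}+\sum_{r\ge2}\|v^r\|_1^{2/3}\Big\},\qquad P=P_0,$$

where the minimum runs over all decompositions. The parameter $q$ will account for the cost of fitting noise.

As in [2], optimizing the scale of each pair $(u^r,v^r)$ with the AM–GM inequality shows that $X_{\alpha,\beta}$ minimizes

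$$\|y-\mathcal A(Z)\|_2^2+\lambda P(Z)\quad\text{over }\operatorname{rank}Z\le R,\qquad \lambda=3(\alpha\beta^2/4)^{1/3}. \tag{3}$$

Throughout, $X\neq0$ has rank at most $R$, the set of its nonzero columns is $S$, and $k=|S|$. Two quantities govern recovery. The first is

$$\Gamma=P(X)^{3/2}.$$

The second measures how fast the penalty can drop on the true support. It is the smallest $\omega$ such that

$$P_q(Z)\ge(1-\omega\|Z-X\|_F)\,P_q(X) \tag{4}$$

for all $q\ge0$ and all $Z$ of rank at most $R$ whose columns outside $S$ vanish. Lemma 3.4 bounds both quantities explicitly.

We call $\mathcal A$ Gaussian if the $A_i$ have independent standard normal entries. A subscript $T$ denotes restriction to the entries or columns in $T$. For matrices, $\|\cdot\|_{2/3}$ is the Schatten quasi-norm. The constants $c,C>0$, and those hidden in $\lesssim$, are absolute unless stated otherwise.

## 3 Main Results

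We use a one-sided RIP that compares the $\ell_1$-mass of the factors with the norm of the whole matrix. This is what permits cancellation between non-orthogonal terms without an additive defect.

**Definition 3.1 (Lower RIP of order $t$)** *Let $\mathcal C_t$ consist of all $W=\sum_{r=1}^{2R}u^r(v^r)^T$, with $\|u^r\|_2=1$, for which some set $T$ with $|T|\le t/R$ satisfies*

$$\sum_{r=1}^{2R}\|v^r_{T^c}\|_1\le\sqrt t\,\|W\|_F .$$

*We say that $\mathcal A$ has the lower RIP of order $t$ with constant $\gamma\in(0,1)$ if $\|\mathcal A(W)\|_2\ge(1-\gamma)\|W\|_F$ on $\mathcal C_t$.*

**Lemma 3.2 (Gaussian operators)** *Let $t\ge R^2$ be an integer and*

$$m\ge C\gamma^{-2}\big(Rn_1+t\log(eR(1+n_2/t))\big).$$

*Then a Gaussian $\mathcal A$ has the lower RIP of order $t$ with constant $\gamma$ with probability at least $1-e^{-\gamma^2m/8}$.*

Our main result is deterministic. Its parameter choice needs only upper bounds for $\|\eta\|_2$, $\Gamma$ and $\omega$.

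**Theorem 3.3** *Let $\|\eta\|_2\le\varepsilon$ with $\varepsilon>0$, let $\bar\Gamma\ge\Gamma$ and $\bar\omega\ge\omega$, and put $\varepsilon_*=\max\{\varepsilon,1/\bar\omega\}$. Suppose that $\mathcal A$ has the lower RIP with constant $\gamma$ and order*

$$t\ge\max\{Rk,\ 18\,\bar\Gamma^2/\varepsilon_*^2\}.$$

*If $\lambda=\varepsilon\varepsilon_*/\bar\Gamma^{2/3}$, then every global minimizer satisfies*

$$\|X-X_{\alpha,\beta}\|_F\le\frac{3\varepsilon}{(1-\gamma)^2}.$$

*If $\varepsilon_*=\varepsilon$, the condition $t\ge Rk$ can be omitted.*

Thus the single order $\max\{Rk,18\bar\Gamma^2\bar\omega^2\}$ serves all noise levels. The last assertion needs no exact sparsity, so it also covers the effectively sparse decompositions of [2].

Let $X=\sum_{r\le\rho}\sigma_rx^r(g^r)^T$ be a singular value decomposition with $\rho=\operatorname{rank}X$. Define

$$\kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad \mu=\frac kR\max_j\sum_{r\le\rho}(g^r_j)^2 .$$

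So $\mu$ is the coherence of the row space relative to its support.

**Lemma 3.4 (Size of $\Gamma$ and $\omega$)**

*(a) If $X^+_j$ denotes the $j$-th row of the pseudoinverse, then $\omega\le\sqrt k\max_j\|X^+_j\|_2\le\sqrt{R\mu}/\sigma_{\min}$.*

*(b) If the $g^r$ are $s$-sparse, then $\Gamma\le\sqrt s\,\|X\|_{2/3}\le R\sqrt s\,\|X\|_F$ and $\Gamma^2\omega^2\le R^4\kappa^2\mu s$.*

*(c) If in addition their supports are disjoint, and $L_r=\sigma_r\|g^r\|_1$, then $P(X)=\sum_rL_r^{2/3}$ and $\Gamma^2\omega^2\le R^2s\,(L_{\max}/L_{\min})^{2/3}$.*

**Corollary 3.5** *Let $X$ have $s$-sparse right singular vectors, let $\|\eta\|_2\le\varepsilon$ with $0<\varepsilon\le\|X\|_F$, and let $\mathcal A$ be Gaussian with $m$ as in (2). Choose $\lambda$ as in Theorem 3.3, with $\bar\Gamma=R\sqrt s\|X\|_F$ and $\bar\omega=\sqrt{R\mu}/\sigma_{\min}$. Then $\|X-X_{\alpha,\beta}\|_F\le12\varepsilon$ with probability at least $1-e^{-m/32}$.*

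This follows from Lemma 3.2, Theorem 3.3 and Lemma 3.4 with $\gamma=1/2$, because $k\le Rs$ and the minimum in (2) is at least one. For $R=1$, part (c) gives the better condition $m\gtrsim n_1+s\log(en_2/s)$ at every noise level.

When $m\ll n_2$, we can treat all parameters at once. Put

$$\tau=\frac{m}{\log(n_2/m)}.$$

**Theorem 3.6 (Arbitrary parameters)** *Let $\mathcal A$ be Gaussian, with $m\ge CRn_1$, $n_2\ge CRm$ and $\tau\ge CR^2$. With probability at least $1-2e^{-cm}$, the following hold for all $X$, $\eta$, $\alpha$, $\beta$ and all global minimizers.*

*(a) $\|X-X_{\alpha,\beta}\|_F\lesssim\|\eta\|_2+\sqrt{\lambda P(X)}+\Gamma/\sqrt\tau$.*

*(b) If $\tau\ge C(Rk+\Gamma^2\omega^2)$, then*

$$\|X-X_{\alpha,\beta}\|_F\lesssim\|\eta\|_2+\min\big\{\sqrt{\lambda P(X)},\ \lambda\omega P(X)\big\}.$$

In case (b), the error is $O(\|\eta\|_2)$ in the limit $\lambda\to0$, and recovery is exact in that limit if $\eta=0$. The choice $\alpha=\beta=\|\eta\|_2^2/\|X\|_{2/3}^{2/3}$ from [1] gives $\lambda P(X)\le2s^{1/3}\|\eta\|_2^2$. Hence the factor $s^{1/6}$ disappears for small noise even with that choice.

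The final result shows that neither the threshold in (b) nor the term $\Gamma/\sqrt\tau$ in (a) can be lowered beyond constants.

**Theorem 3.7 (Lower bounds)** *Let $\mathcal A$ be Gaussian, with $n_1\le m$ and $n_2\ge Cm$. For each matrix $X$ below, the error estimate holds with probability at least $1-2e^{-cm}$, simultaneously for all $\alpha,\beta$ and all global minimizers.*

*(a) If $\tau\le c\,\Gamma^2/\|X\|_F^2$ and $\eta=0$, then $\|X-X_{\alpha,\beta}\|_F\ge1/(2\omega)$.*

*(b) Let $R\ge4$, and let $b$ be an integer with $1\le b\le\tau/R^4$. There is an $X$ of rank $R$ with $k\le3Rb$ and $Rk+\Gamma^2\omega^2\lesssim\tau$ such that*

$$\|X-X_{\alpha,\beta}\|_F\ge c\,\Gamma/\sqrt\tau\qquad\text{whenever }\|\eta\|_2\le c\,\Gamma/\sqrt\tau .$$

*(c) Suppose also that $\tau\le\kappa_0^2\mu_0b$, where $\kappa_0\ge1$ and $1\le\mu_0\le b$. Then $X$ in (b) can be chosen with $\kappa\lesssim\kappa_0$, $\mu\lesssim\mu_0$ and $\Gamma\gtrsim\sqrt b\,\|X\|_F$. The constants here depend only on $R$.*

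Two consequences are worth recording. First, take $X=\sum_{r=1}^Rx^r\mathbf 1_{S_r}^T$ with orthonormal $x^r$ and disjoint sets $S_r$ of size $s$. Lemma 3.4(c) gives $\Gamma^2/\|X\|_F^2=R^2s$ and $\omega\le1/\|X\|_F$. In the setting of Theorem 3.6, recovery succeeds for $\tau\ge CR^2s$, while the relative error is at least $1/2$ for $\tau\le cR^2s$. So this functional cannot attain a measurement count linear in $R$.

Second, fix $R\ge4$ and put $s=3Rb$. By (b) and (c), an error $O(\varepsilon)$ over the whole class requires

$$\tau\gtrsim s\min\{\|X\|_F^2/\varepsilon^2,\ \kappa_0^2\mu_0\},$$

which matches (2). In particular, some well-conditioned matrices need $\tau\gtrsim s^2$ for exact recovery. We do not claim that the power $R^4$ in (2) is optimal, and (b) and (c) leave $R=2,3$ open.

## 4 Proofs

We use three matrix inequalities from [8]:

- Rotfel'd: $\|Y+Y'\|_{2/3}^{2/3}\le\|Y\|_{2/3}^{2/3}+\|Y'\|_{2/3}^{2/3}$.
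- Mirsky: $\sum_i(\sigma_i(Y)-\sigma_i(Y'))^2\le\|Y-Y'\|_F^2$.
- Weyl: $\sigma_{i+j-1}(Y+Y')\le\sigma_i(Y)+\sigma_j(Y')$.

We also use standard net estimates and Gaussian concentration [9]. In particular, $1$-Lipschitz functions $f_1,\dots,f_N$ of a standard Gaussian vector satisfy

$$\mathbb E\max_if_i\le\max_i\mathbb Ef_i+\sqrt{2\log N}. \tag{5}$$

### 4.1 Proof of Lemma 3.4

(a) Let $Z=\sum_ru^r(v^r)^T$ be a decomposition of a matrix as in (4), and put $h=\sqrt k\max_j\|X_j^+\|_2\|Z-X\|_F$. We may assume $h<1$.

Every row of $E=X^+(Z-X)$ is supported in $S$ and therefore has $\ell_1$-norm at most $h$. Thus $\|(I+E^T)^{-1}\|_{1\to1}\le(1-h)^{-1}$. Since $XX^+Z=X(I+E)$, we have

$$X=\sum_r(XX^+u^r)\big((I+E^T)^{-1}v^r\big)^T .$$

The left factors have norm at most one. Normalizing them gives a decomposition of $X$ whose $r$-th right factor has $\ell_1$-norm at most $\|v^r\|_1/(1-h)$. Hence

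$$P_q(Z)\ge(1-h)^{2/3}P_q(X)\ge(1-h)P_q(X).$$

The second bound in (a) follows from $X^+=\sum_r\sigma_r^{-1}g^r(x^r)^T$.

(b) The singular value decomposition gives $P(X)\le\sum_r(\sigma_r\sqrt s)^{2/3}$. Now use Hölder's inequality, $\|X\|_F\le\sqrt R\,\sigma_{\max}$, and (a).

(c) Order the $L_r$ decreasingly, and let $D$ have columns $\operatorname{sign}(g^r)$. Then $\|D\|_{2\to2}\le\sqrt s$ and $\|D^Tv\|_2\le\|v\|_1$. The singular values of $XD$ are the $L_r$. By Mirsky's inequality, the singular values $L'_r$ of $ZD$ satisfy

$$\sum_r(L'_r-L_r)^2\le s\|Z-X\|_F^2.$$

Take any decomposition of $Z$ and put $a_r=\|v^r\|_1$. Apply Rotfel'd's inequality to $ZD$ and to $ZD-u^1(v^1)^TD$, using Weyl's inequality for the latter. This yields

$$\sum_{r\ge1}a_r^{2/3}\ge\sum_{r\ge1}(L'_r)^{2/3},\qquad\sum_{r\ge2}a_r^{2/3}\ge\sum_{r\ge2}(L'_r)^{2/3}.$$

If $a_1\ge L_1'$, use the second inequality. Otherwise use the first, together with the fact that $(a+q)^{2/3}-a^{2/3}$ is nonincreasing in $a$. Minimizing over decompositions, we obtain

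$$P_q(Z)\ge(L'_1+q)^{2/3}+\sum_{r\ge2}(L'_r)^{2/3}.$$

For $Z=X$, the singular value decomposition attains equality. Since $(a')^{2/3}\ge a^{2/3}-a^{-1/3}|a'-a|$ for $a>0$ and $a'\ge0$, the Cauchy–Schwarz inequality gives

$$P_q(Z)\ge P_q(X)-\Big(s\sum_rL_r^{-2/3}\Big)^{1/2}\|Z-X\|_F .$$

As $P_q(X)\ge P(X)$, it follows that $\omega^2\le s\sum_rL_r^{-2/3}/P(X)^2$. Therefore $\Gamma^2\omega^2\le s(\sum_rL_r^{2/3})(\sum_rL_r^{-2/3})$, which implies the claim. ∎

### 4.2 Proof of Lemma 3.2

Write $w(\mathcal K)=\mathbb E\sup_{W\in\mathcal K}\langle G,W\rangle_F$, where $G$ is standard Gaussian. For a subset $\mathcal K$ of the unit sphere, Gordon's theorem [10] states that

$$\inf_{W\in\mathcal K}\sqrt m\,\|\mathcal A(W)\|_2\ge\sqrt{m-1}-w(\mathcal K)-a$$

with probability at least $1-e^{-a^2/2}$. Take $a=\gamma\sqrt m/2$, and let $\mathcal K$ be the set of unit-norm elements of $\mathcal C_t$. It suffices to prove

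$$w(\mathcal K)^2\lesssim Rn_1+t\Lambda_t,\qquad \Lambda_t=\log(eR(1+n_2/t)).$$

*Left subspace.* Put $d=2R$, and define $\mathcal M\subset\mathbb R^{d\times n_2}$ like $\mathcal K$, with $d$ in place of $n_1$. Embedding the span of the $u^r$ isometrically in $\mathbb R^d$ shows that every $W\in\mathcal K$ equals $QM$ with $M\in\mathcal M$ and $\|Q\|_{2\to2}\le1$.

The function $\varphi(Q)=\sup_{M\in\mathcal M}\langle G,QM\rangle_F$ is a seminorm. Its supremum over the operator-norm unit ball is therefore at most twice its maximum over a $\frac12$-net, which can be chosen with at most $5^{dn_1}$ elements. For each fixed $Q$ in that ball, $\varphi(Q)$ is $1$-Lipschitz in $G$, and $\mathbb E\varphi(Q)\le w(\mathcal M)$ by the Sudakov–Fernique inequality. By (5),

$$w(\mathcal K)\le2w(\mathcal M)+C\sqrt{Rn_1}.$$

*Columns in $T$.* Let $M=\sum_ru^r(v^r)^T\in\mathcal M$, with $T$ as in Definition 3.1. Then

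$$\langle G,M_T\rangle_F\le G_*:=\max_{|T'|\le t/R}\|G_{T'}\|_F.$$

There are at most $\binom{n_2+t}{t}$ such sets, and $\mathbb E\|G_{T'}\|_F\le\sqrt{2t}$. Hence $\mathbb EG_*\lesssim\sqrt{t\Lambda_t}$.

*Columns outside $T$.* Replace each $u^r$ by a nearest point $\tilde u^r$ of a fixed $t^{-1/2}$-net of the sphere with at most $(3\sqrt t)^d$ elements. This gives $M_{T^c}=\tilde M+E$, where the column norms of $E$ sum to at most one. Thus $\langle G,E\rangle_F\le G_*$ and $\|\tilde M\|_F\le2$.

We now use Maurey's sampling argument in the localized form of [11]. The matrix $\tilde M$ is a convex combination of $0$ and the matrices $\pm\sqrt t\,\tilde u^re_j^T$. Let $M'$ be the average of $t$ independent draws with these weights. Then $\mathbb EM'=\tilde M$ and $\mathbb E\|M'\|_F^2\le\|\tilde M\|_F^2+1\le5$.

Over all choices of $M$, the values of $M'$ lie in a fixed set $\mathcal F$ with

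$$|\mathcal F|\le(3\sqrt t)^{d^2}\binom{2dn_2+t}{t}.$$

Since $t\ge R^2$, we have $R^2\log(3\sqrt t)\le t\log(3R)+t$, so $\log|\mathcal F|\lesssim t\Lambda_t$. Averaging over the draws gives

$$\langle G,\tilde M\rangle_F\le\sqrt5\max_{Y\in\mathcal F\setminus\{0\}}\frac{|\langle G,Y\rangle_F|}{\|Y\|_F}.$$

By (5), $w(\mathcal M)\lesssim\sqrt{t\Lambda_t}$. ∎

### 4.3 The cone inequality and proof of Theorem 3.3

Fix a decomposition $X_{\alpha,\beta}=\sum_ru^r(v^r)^T$ attaining $p=P(X_{\alpha,\beta})$, and write

$$H=X_{\alpha,\beta}-X,\quad\Delta=\|H\|_F,\quad h=\min\{1,\omega\Delta\},\quad B=\sum_r\|v^r_{S^c}\|_1 .$$

**Lemma 4.1** *We have $p\ge(1-h)P(X)$. Moreover, for every $q\ge0$,*

$$B\le q+\tfrac32\sqrt p\,\big(p-(1-h)P_q(X)\big)_+ .$$

*Proof.* Put $\ell_r=\|v^r\|_1$ and $b_r=\|v^r_{S^c}\|_1$, and reorder so that $\ell_1$ is largest. The matrix $\sum_ru^r(v^r_S)^T$ lies within distance $\Delta$ of $X$. Hence (4) gives

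$$(1-h)P_q(X)\le(\ell_1-b_1+q)^{2/3}+\sum_{r\ge2}(\ell_r-b_r)^{2/3}.$$

Taking $q=0$ proves the first claim.

For the second, we may assume $\ell_1>0$. Bound the concave function $a^{2/3}$ by its tangent at each nonzero $\ell_r$, and use $\ell_r^{-1/3}\ge\ell_1^{-1/3}$. The right-hand side is then at most $p-\frac23\ell_1^{-1/3}(B-q)$. Since $\ell_1^{1/3}\le\sqrt p$, the claim follows. ∎

Subtracting a decomposition of $X$ writes $H$ as a sum of $2R$ terms. We can take the right factors of $X$ supported in $S$ and set $T=S$. Alternatively, we can take a decomposition attaining $P(X)$, set $T=\emptyset$, and use $\sum_r\ell_r\le p^{3/2}$ and its analogue for $X$. In each case, either $H\in\mathcal C_t$ or the mass inequality of Definition 3.1 fails. So the lower RIP implies

$$\Delta\le\max\Big\{\frac{\|\mathcal A(H)\|_2}{1-\gamma},\ \frac B{\sqrt t}\Big\}\qquad\text{if }t\ge Rk, \tag{6}$$

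$$\Delta\le\max\Big\{\frac{\|\mathcal A(H)\|_2}{1-\gamma},\ \frac{p^{3/2}+\Gamma}{\sqrt t}\Big\}\qquad\text{for any }t. \tag{7}$$

Comparing $X_{\alpha,\beta}$ with $X$ in (3) gives

$$\|\mathcal A(H)-\eta\|_2^2\le\|\eta\|_2^2+\lambda(P(X)-p). \tag{8}$$

*Proof of Theorem 3.3.* We may assume $\Delta>\varepsilon$. Then $h\le\Delta/\varepsilon_*$, whichever term attains the maximum defining $\varepsilon_*$.

Put $\bar P=\bar\Gamma^{2/3}\ge P(X)$. By (8),

$$p-P(X)\le\varepsilon^2/\lambda=\bar P\varepsilon/\varepsilon_*.$$

Hence $p\le2\bar P$ and $p-(1-h)P(X)\le2\bar P\Delta/\varepsilon_*$. Lemma 4.1 with $q=0$ gives

$$B\le3\sqrt2\,\bar\Gamma\Delta/\varepsilon_*\le\sqrt t\,\Delta,$$

so $H\in\mathcal C_t$ with $T=S$. If $\varepsilon_*=\varepsilon$, we can use $T=\emptyset$ instead, because $p^{3/2}+\Gamma\le(2\sqrt2+1)\bar\Gamma\le\sqrt t\,\Delta$. In both cases, $(1-\gamma)\Delta\le\|\mathcal A(H)\|_2$.

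Lemma 4.1 also gives $\lambda(P(X)-p)\le\lambda h\bar P\le\varepsilon\Delta$. Expanding (8), we get

$$\|\mathcal A(H)\|_2^2\le2\varepsilon\|\mathcal A(H)\|_2+\varepsilon\Delta\le\frac{3\varepsilon}{1-\gamma}\|\mathcal A(H)\|_2 .$$

Therefore $\Delta\le3\varepsilon/(1-\gamma)^2$. ∎

### 4.4 Proof of Theorem 3.6

The use of a quotient property to handle noise of unknown size is due to Wojtaszczyk [12]. We need a version that is uniform in the left factor.

**Lemma 4.2** *Let $\mathcal A$ be Gaussian, with $n_1\le m$ and $n_2\ge Cm$. With probability at least $1-e^{-m}$, for every unit vector $u$ and every $z\in\mathbb R^m$ there is a $v$ with $\mathcal A(uv^T)=z$ and $\|v\|_1\le C_0\sqrt\tau\,\|z\|_2$. Here $C_0$ is an absolute constant.*

*Proof.* Let $N(g)$ be the Euclidean norm of the $m$ entries of $g\in\mathbb R^{n_2}$ that are largest in modulus. This is a $1$-Lipschitz norm with $N(g)\le\sqrt m\|g\|_\infty$. For standard Gaussian $g$, taking maxima over $m$ disjoint blocks of size $\lfloor n_2/m\rfloor$ shows that

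$$\bar N:=\mathbb EN(g)\gtrsim\sqrt{m\log(n_2/m)}.$$

The vector $\Phi(z,u)=\sum_iz_iA_i^Tu$ is bilinear in $(z,u)$, and it is standard Gaussian for unit $z,u$. Take $\frac1{10}$-nets of both spheres. Outside an event of probability $2\cdot21^{2m}e^{-\bar N^2/8}\le e^{-m}$, we have $\bar N/2\le N(\Phi)\le3\bar N/2$ at all pairs of net points.

By bilinearity, the supremum $N^*$ of $N(\Phi)$ over the spheres satisfies $N^*\le3\bar N/2+N^*/5$, so $N^*\le2\bar N$. The infimum is then at least $\bar N/2-N^*/5\ge\bar N/10$. For all unit $z,u$, this gives

$$\sup_{\|v\|_1\le1}\langle z,\mathcal A(uv^T)\rangle=\frac{\|\Phi(z,u)\|_\infty}{\sqrt m}\ge\frac{\bar N}{10m}\ge\frac1{C_0\sqrt\tau}.$$

Hence the convex set $\{\mathcal A(uv^T):\|v\|_1\le1\}$ contains the ball of radius $1/(C_0\sqrt\tau)$. ∎

*Proof of Theorem 3.6.* Let $t=\lfloor c_0\tau\rfloor$. Since $n_2/m\ge CR$,

$$t\log(eR(1+n_2/t))\le c_0\big(3+\log(1/c_0)\big)m.$$

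For a small absolute $c_0$, Lemma 3.2 therefore applies with $\gamma=1/2$. We work on its event and on that of Lemma 4.2.

Put $q=C_0\sqrt\tau\|\eta\|_2$, so that $q/\sqrt t\lesssim\|\eta\|_2$. Take a decomposition attaining $P_q(X)$, and use Lemma 4.2 to absorb $\eta$ into its first right factor. The resulting matrix $Z$ satisfies $\mathcal A(Z)=y$ and $P(Z)\le P_q(X)$. By (3),

$$p\le P_q(X)\le P(X)+q^{2/3},\qquad\text{so}\qquad p^{3/2}\le\sqrt2\,(\Gamma+q).$$

By (8) and Lemma 4.1,

$$\|\mathcal A(H)\|_2\le2\|\eta\|_2+\sqrt{\lambda hP(X)}.$$

Inserting both estimates in (7) proves (a).

For (b), Lemma 4.1 and $p\le P_q(X)$ give

$$B\le q+\tfrac32hp^{3/2}\le4q+3\Gamma\omega\Delta .$$

The hypothesis ensures $t\ge Rk$ and $\sqrt t\ge6\Gamma\omega$. By (6), either $\Delta\le8q/\sqrt t\lesssim\|\eta\|_2$, or

$$\Delta\le4\|\eta\|_2+2\sqrt{\lambda hP(X)}.$$

In the latter case, $h\le1$ gives the first bound in the minimum. The second follows from $h\le\omega\Delta$ and $2\sqrt{\lambda\omega\Delta P(X)}\le\Delta/2+2\lambda\omega P(X)$. ∎

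### 4.5 Proof of Theorem 3.7

We work on the event of Lemma 4.2. By (3), for every $\lambda>0$,

$$\mathcal A(Z_0)=y\quad\Longrightarrow\quad p\le P(Z_0). \tag{9}$$

In each part we also use $\|\mathcal A(W)\|_2\le2\|W\|_F$ for one fixed $W$. This fails with probability at most $e^{-m/2}$.

(a) Lemma 4.2 provides a rank-one $Z_0$ with $\mathcal A(Z_0)=y$ and

$$P(Z_0)\le(2C_0\sqrt\tau\|X\|_F)^{2/3}\le P(X)/2.$$

By (9) and Lemma 4.1, $\omega\Delta\ge h\ge1/2$.

(b) The idea is to start from a matrix of rank $R-1$ that is cheaper to represent with $R$ terms. A weak additional component then destroys this cheap representation.

Let $\xi_1,\dots,\xi_R\in\mathbb R^{n_1}$ be unit vectors with pairwise inner products $-1/(R-1)$. They sum to zero, and $\sum_i\xi_i\xi_i^T$ is $R/(R-1)$ times the projection onto their span. Let $x$ be a unit vector orthogonal to all of them.

Choose disjoint sets with $|S_1|=\dots=|S_R|=b$, $|S_0|=Rb$ and $|S_*|=j$, where $1\le j\le b$. Put

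$$\delta=\tfrac1{200},\qquad c_1=\min\Big\{1,\frac{\delta^{3/2}}{3C_0}\Big\},\qquad\theta=c_1R\sqrt{b/\tau}\le\frac1R ,$$

and define

$$X=\sum_{i=1}^R\xi_i\mathbf 1_{S_i}^T+xz^T,\qquad z=\theta\Big(\mathbf 1_{S_0}+\delta\sum_{i=1}^R\mathbf 1_{S_i}+\frac{\delta^2Rb}{j}\mathbf 1_{S_*}\Big).$$

*Step 1: parameters of $X$.* The first sum equals $\sum_{i<R}\xi_i(\mathbf 1_{S_i}-\mathbf 1_{S_R})^T$, and $\|z\|_1\le2b$. Hence $\Gamma\le2R^{3/2}b$.

The row space of the first sum is orthogonal to $z$. So the singular values of $X$ are $\|z\|_2$ and $\sqrt{bR/(R-1)}$, the latter with multiplicity $R-1$, and

$$X^+=\frac{R-1}{Rb}\sum_{i=1}^R\mathbf 1_{S_i}\xi_i^T+\frac{zx^T}{\|z\|_2^2}.$$

The rows of $X^+$ have norm at most $1/b+1/(\delta^2\theta Rb)\le2/(\delta^2\theta Rb)$. Since $k\le3Rb$, Lemma 3.4(a) gives $\Gamma\omega\lesssim R\sqrt b/\theta\lesssim\sqrt\tau$. Also $Rk\le\tau$.

*Step 2: a cheap interpolant.* We have

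$$X-\theta x\mathbf 1_{S_0}^T=\sum_{i=1}^R(\xi_i+\delta\theta x)\Big(\mathbf 1_{S_i}+\frac{\delta b}j\mathbf 1_{S_*}\Big)^T .$$

After normalizing the left factors, each right factor has $\ell_1$-norm at most $(1+\delta)^2b$.

Suppose $\|\eta\|_2\le\theta\sqrt{Rb}$. Then the residual $\theta\mathcal A(x\mathbf 1_{S_0}^T)+\eta$ has norm at most $3\theta\sqrt{Rb}$. By Lemma 4.2, it can be absorbed into one right factor at an $\ell_1$-cost of at most $(\delta R)^{3/2}b$. Thus (9) gives

$$p\le\big((1+\delta)^{4/3}+\delta\big)Rb^{2/3}\le1.015\,Rb^{2/3}. \tag{10}$$

*Step 3: every matrix near $X$ is more expensive.* Let $Z=\sum_{r=1}^Ru^r(v^r)^T$ be a decomposition with $\|Z-X\|_F\le\delta\theta\sqrt{Rb}$. The $R$ vectors

$$a^r=(\langle v^r,\mathbf 1_{S_i}\rangle)_{i=0}^R\in\mathbb R^{R+1}$$

are all orthogonal to some $\nu$ with $\|\nu\|_\infty=1$. The vector $f=\sum_{i=0}^R\nu_i\mathbf 1_{S_i}$ satisfies $Zf=0$ and $\|f\|_2\le\sqrt{2Rb}$. Therefore

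$$Xf=b\sum_{i\ge1}\nu_i\xi_i+\theta b\Big(R\nu_0+\delta\sum_{i\ge1}\nu_i\Big)x$$

has norm at most $\sqrt2\,\delta\theta Rb$.

The component along $x$ gives $|\nu_0|\le3\delta$. The orthogonal component gives $\|\sum_{i\ge1}\nu_i\xi_i\|_2\le\sqrt2\delta$. Pairing this sum with $\xi_i-\xi_l$ shows that $|\nu_i-\nu_l|\le2\delta$ for $i,l\ge1$. After a change of sign, $\nu_i\in[1-2\delta,1]$ for all $i\ge1$.

Now $a^r\perp\nu$ implies $(1-2\delta)|a_i^r|\le\|a^r\|_1-|a_i^r|$ for $i\ge1$. With $D=[\mathbf 1_{S_1},\dots,\mathbf 1_{S_R}]$, it follows that

$$\|D^Tv^r\|_2^2\le\frac{\|a^r\|_1^2}{2(1-\delta)}\le\frac{\|v^r\|_1^2}{2(1-\delta)}.$$

Projecting out $x$ shows that $XD$ has $R-1$ singular values of size at least $b\sqrt{R/(R-1)}$. Since $\|(Z-X)D\|_F\le\delta b$, the matrix $ZD$ has $R-1$ singular values of size at least $(1-\delta)b\sqrt{R/(R-1)}$. Rotfel'd's inequality yields

$$\sum_r\|v^r\|_1^{2/3}\ge(2-2\delta)^{1/3}\|ZD\|_{2/3}^{2/3}\ge(1-\delta)\big(2(1-1/R)^2\big)^{1/3}Rb^{2/3}.$$

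For $R\ge4$, this gives

$$P(Z)\ge0.995\,(9/8)^{1/3}Rb^{2/3}>1.03\,Rb^{2/3}. \tag{11}$$

By (10) and (11),

$$\Delta>\delta\theta\sqrt{Rb}\ge\tfrac12\delta c_1\Gamma/\sqrt\tau.$$

The noise condition in Step 2 holds whenever $\|\eta\|_2\le\frac12c_1\Gamma/\sqrt\tau$. This proves (b).

(c) Constants may now depend on $R$. Choose $j=\lceil\max\{b/\mu_0,\ b^2/\tau\}\rceil\le b$. Then $\|z\|_2$ is of order $b^{3/2}/\sqrt{j\tau}\le\sqrt b$. The singular values from Step 1 give $\|X\|_F\lesssim\sqrt b$ and

$$\kappa\lesssim\frac{\sqrt{j\tau}}b\lesssim\max\Big\{\sqrt{\frac{\tau}{\mu_0b}},\,1\Big\}\le\kappa_0 .$$

The projection onto the row space of $X$ has diagonal entries at most $1/b+1/j$, so $\mu\lesssim b/j\le\mu_0$. Finally, (11) with $Z=X$ gives $\Gamma\ge R^{3/2}b\gtrsim\sqrt b\,\|X\|_F$. ∎
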